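# Two-stage distributionally robust Cournot–Nash competition with observable capacities: Sharp conditions for existence and uniqueness of subgame-perfect equilibria under linear demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a market in which $N\ge2$ firms with convex costs choose capacities to maximize their worst-case expected profits. The firms then observe all capacities and the intercept of a linear demand, and compete in quantities. Known existence results for such distributionally robust games hold the rivals' outputs fixed when a firm changes its capacity. If the firm anticipates their reaction, its problem is nonconvex and a pure equilibrium may not exist. The contributions of this study are as follows. (i) A nominal demand distribution guarantees a pure subgame-perfect equilibrium for all such costs and all law-invariant ambiguity sets, including Kullback–Leibler balls, if and only if it is $\alpha$-unimodal with $\alpha=(N+3)/(N-1)$. (ii) It guarantees a unique equilibrium for all spectral ambiguity sets if and only if it is $\alpha$-unimodal with $\alpha=N/(N-2)$, or $\alpha=5$ when $N=2$. (iii) For a 1-Wasserstein ball of any positive radius below the mean intercept, no nominal distribution guarantees existence, even for two firms. We also give a globally convergent bisection method for spectral sets under the condition in (i).

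**Keywords** — Two-stage distributionally robust games; Subgame-perfect equilibrium; Cournot–Nash competition; Equilibrium constraints; Generalized unimodality

**Mathematics Subject Classification 2020** — 91A15 · 91B54 · 90C17

## 1 Introduction

In many industries, firms install capacity before demand is known and choose outputs afterward. When the distribution of demand is itself uncertain, a firm may evaluate its investment under the worst distribution in an *ambiguity set*. The result is a two-stage distributionally robust game.

There are two equilibrium concepts for such a market. In an *open-loop* equilibrium, a firm that considers changing its capacity takes the rivals' outputs in every scenario as given. Its problem is then convex, and the equilibrium solves a stochastic variational inequality [8]; see [3, 11] for complementarity models with risk aversion. In a *subgame-perfect*, or closed-loop, equilibrium, the firm foresees that rivals with spare capacity will adjust their outputs. This is the appropriate concept when capacities are observable. It leads to a stochastic equilibrium problem with equilibrium constraints [20], which is nonconvex.

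Work on distributionally robust games has followed the first route. Liu et al. [10] treated one-stage games, Li et al. [9] treated two-stage linear games, and Chen et al. [2] studied ex-post equilibria of a capacity duopoly. Hori and Yamashita [7] considered nonlinear two-stage games and gave existence conditions for an $N$-firm Cournot–Nash competition. In their optimality conditions, capacity is valued at its Lagrange multiplier, so the equilibrium is open-loop. They point out that nonconvexity makes global equilibria hard to find in the formulation with equilibrium constraints.

Subgame-perfect equilibria have been studied mainly for a known distribution. Gabszewicz and Poddar [5] and Grimm and Zoettl [6] obtained existence results for identical firms, and Wogrin et al. [19] compared the two concepts. Murphy and Smeers [13] showed that existence can already fail for two firms with different costs. Table 1 summarizes these studies. We know of no earlier condition that ensures existence for an arbitrary number of asymmetric, ambiguity-averse firms.

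**Table 1:** Capacity investment followed by Cournot competition

| | Open-loop | Subgame-perfect |
|---|---|---|
| Known distribution | Jiang et al. [8] | [5, 6] (identical firms); [13] (asymmetric duopoly); [19] |
| Ambiguous distribution | Chen et al. [2]; Hori and Yamashita [7] | **this paper** ($N$ asymmetric firms) |

We therefore ask which nominal distributions guarantee a pure subgame-perfect equilibrium, whatever the convex costs and the degrees of ambiguity. For linear demand with a random intercept, the answer is given by the $\alpha$-unimodality of Olshen and Savage [15], which requires that $\xi^{1-\alpha}f(\xi)$ be nonincreasing for the density $f$. Put

$$\alpha_N:=\frac{N+3}{N-1},\qquad \alpha_2^*:=5,\qquad \alpha_N^*:=\frac{N}{N-2}\quad(N\ge3).$$

Our contributions are the following.

- A nominal distribution guarantees existence for all law-invariant ambiguity sets if and only if it is $\alpha_N$-unimodal (Theorems 3.2 and 3.4). The counterexamples need only linear costs. The exponent is also optimal for Kullback–Leibler (KL) balls of each fixed radius (Corollary 3.5).
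- For a 1-Wasserstein ball whose radius is positive and below the mean, every nominal distribution admits a market without an equilibrium (Theorem 3.6).
- A nominal distribution guarantees a unique equilibrium for all spectral ambiguity sets if and only if it is $\alpha_N^*$-unimodal (Theorems 4.1 and 4.2). The two thresholds differ exactly when $N\ge4$.
- For spectral sets and $\alpha_N$-unimodal nominal distributions, a one-dimensional bisection converges to an equilibrium (Theorem 5.1).

Restoring existence through the shape of a density is an idea familiar from Caplin and Nalebuff [1]. The reduction of $\alpha$-unimodal distributions to power laws is due to [15] and was used in distributionally robust optimization in [18]. The main new tool here is the comparison of marginal profits in Lemma 3.1.

Section 2 sets up the model. Sections 3 and 4 treat existence and uniqueness, Section 5 gives the solution method, and Section 6 concludes. Appendix A extends the existence theorem, with a smaller exponent, to concave demand.

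**Notations:** We write $x=(x_j,x_{-j})$, $[a]_+=\max(a,0)$ and $a\wedge b=\min(a,b)$. For the distribution of $\xi$ under discussion, $\bar F(a)=P(\xi>a)$ and $\Psi(a)=\mathbb E[\xi-a]_+$. Subscripts $\pm$ mark one-sided derivatives. We set $\Delta_h^2g(a)=g(a+h)+g(a-h)-2g(a)$ and $\overline D^2g(a)=\limsup_{h\downarrow0}\Delta_h^2g(a)/h^2$. Finally, $Z\preceq Z'$ means that $\mathbb E\phi(Z)\le\mathbb E\phi(Z')$ for every convex $\phi$.

## 2 Distributionally robust Cournot–Nash competition with observable capacities

In this section, we define the game and compute the marginal profit of capacity.

### 2.1 Model and definition of subgame-perfect equilibrium

In the first stage, firm $j\in\{1,\dots,N\}$ chooses a capacity $x_j\ge0$ at cost $\theta_j(x_j)$. All firms then observe $x$ and the demand intercept $\xi\ge0$. In the second stage, firm $j$ solves

$$\max_{0\le y_j\le x_j}\ \Big(\xi-\sum_i y_i\Big)y_j-H_j(y_j).$$

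The slope of demand is normalized to one. The following assumption is in force throughout.

**Assumption 2.1.** *For every $j$:*

(a) *$H_j:\mathbb R_+\to\mathbb R_+$ is convex and nondecreasing, $H_j(0)=0$, and $H_j'$ is locally Lipschitz;*

(b) *$\theta_j:\mathbb R_+\to\mathbb R_+$ is convex and strictly increasing, and $\theta_j(0)=0$.*

Let $t_j(u):=u+H_j'(u)$. Let $\sigma_j(p):=t_j^{-1}(p)$ for $p\ge t_j(0)$, and $\sigma_j(p):=0$ otherwise. Then $\sigma_j$ is nondecreasing and 1-Lipschitz. At price $p$, the second-stage optimality condition reads $y_j=x_j\wedge\sigma_j(p)$. Hence the second stage has a unique equilibrium, whose price is

$$p_x(\xi)=S_x^{-1}(\xi),\qquad S_x(p):=p+\sum_i x_i\wedge\sigma_i(p).\tag{1}$$

Let $\pi_j(x,\xi):=py_j-H_j(y_j)$ be the equilibrium profit. It is nondecreasing in $\xi$, because $p$ and $y_j$ are nondecreasing and $p\ge H_j'(y_j)$ whenever $y_j>0$. From (1), for $x,x'$ in a bounded set,

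$$0\le\pi_j(x,\xi)\le\xi\,(x_j\wedge\xi),\qquad|\pi_j(x,\xi)-\pi_j(x',\xi)|\le C(1+\xi)\|x-x'\|.\tag{2}$$

Firm $j$ has an ambiguity set $\mathscr P_j$, and its worst-case profit is

$$V_j(x):=\inf_{P\in\mathscr P_j}\mathbb E_P[\pi_j(x,\xi)].$$

We call the collection $(H_j,\theta_j,\mathscr P_j)_{j=1}^N$ a *market*.

**Definition 2.2.** *A point $x^*\in\mathbb R_+^N$, together with the outputs determined by (1), is a* subgame-perfect equilibrium *(SPE) if*

$$x_j^*\in\arg\max_{x_j\ge0}\{V_j(x_j,x_{-j}^*)-\theta_j(x_j)\}\qquad\text{for all }j.$$

Thus an SPE is always in pure strategies, and the maxima are global.

### 2.2 Ambiguity sets and generalized unimodality

A *nominal distribution* is a distribution $P_0$ on $(0,\infty)$ with finite mean. It may have atoms. Let $U$ be uniform on $(0,1)$.

**Definition 2.3.** *Let $\mathscr P=\{ZP_0:Z\in\mathcal Z\}$, where $\mathcal Z$ is a nonempty set of probability densities with respect to $P_0$.*

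(a) *$\mathscr P$ is* law-invariant *if $\mathcal Z$ contains every density $Z'$ with $Z'\preceq Z$ for some $Z\in\mathcal Z$.*

(b) *$\mathscr P$ is* spectral *if $\mathcal Z=\{Z:Z\preceq w(U)\}$ for a nonincreasing probability density $w$ on $(0,1)$.*

Spectral sets are law-invariant. So is every divergence ball $\{Z:\mathbb E\phi(Z)\le\rho\}$ with $\phi$ convex, including the KL ball used in [7]. The *CVaR set* $\{Z\le1/\gamma\}$ of level $\gamma\in(0,1]$ is spectral, with $w=\gamma^{-1}\mathbf 1_{(0,\gamma)}$. The level $\gamma=1$ means no ambiguity.

We use a standard rearrangement argument; see [4].

**Lemma 2.4.** *Let $Y$ be a random variable under $P_0$, and let $w$ be as above. There is a nonincreasing $g$ such that $g(Y)\preceq w(U)$ and $\mathbb E[g(Y)v(Y)]\le\mathbb E[Zv(Y)]$ for every density $Z\preceq w(U)$ and every nondecreasing $v\ge0$.*

*Proof.* Enlarge the probability space so that $Y$ is a nondecreasing function of $U$, and set $g(Y)=\mathbb E[w(U)\mid Y]$. Jensen's inequality gives the first assertion. If $A=\{Y\le y\}$ has probability $a$, then

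$$\mathbb E[Z\mathbf 1_A]\le\inf_k\{ka+\mathbb E[Z-k]_+\}\le\int_0^aw=\mathbb E[g(Y)\mathbf 1_A].$$

This stochastic dominance gives the second assertion. □

Take $Y=\xi$. For a law-invariant set, the infimum defining $V_j$ may be restricted to members $gP_0$ with $g$ nonincreasing. Their means do not exceed that of $P_0$, so $V_j$ is continuous by (2). For a spectral set, one such member attains the infimum for all $x$; we call it the *worst-case distribution*. For a CVaR set, its distribution function is $(F_0/\gamma)\wedge1$, where $F_0$ is that of $P_0$.

**Definition 2.5** ([15])**.** *Let $\alpha\ge1$. A distribution on $(0,\infty)$ is* $\alpha$-unimodal *if it has a density $f$ such that $\xi^{1-\alpha}f(\xi)$ is nonincreasing.*

The condition weakens as $\alpha$ grows, and $\alpha=1$ means a nonincreasing density. It is preserved when $f$ is multiplied by a nonincreasing function. Moreover, such an $f$ is a nonnegative mixture of the functions $\xi^{\alpha-1}\mathbf 1_{(0,b)}(\xi)$, $b>0$.

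### 2.3 Marginal profit of capacity

Write $t_j=t_j(x_j)$ for the price at which the capacity of firm $j$ starts to bind. We call it the *threshold* of the firm. The corresponding demand level satisfies

$$s_j:=S_x(t_j)\ge t_j+x_j\ge2x_j.\tag{3}$$

For $\xi\le s_j$, additional capacity does not change $\pi_j$. For $\xi\ge s_j$, we have $\pi_j=x_jp_x(\xi)-H_j(x_j)$, and the price depends on $(\xi,x_j)$ only through $\xi-x_j$.

Let $P$ have a density $f$ and finite mean. By Fubini's theorem, the derivative of $\mathbb E_P\pi_j$ with respect to $x_j$ is

$$\begin{aligned}M_j(x)&=\int_{s_j}^\infty\big[p_x(\xi)-t_j+x_j(1-p_x'(\xi))\big]f(\xi)\,d\xi\\&=x_j\bar F(s_j)+\int_{t_j}^\infty\big[\bar F(S_x(p))-x_jf(S_x(p))\big]\,dp.\end{aligned}\tag{4}$$

The function $M_j$ is continuous: if $x^n\to x$, then $p_{x^n}\to p_x$ uniformly, so the uniformly bounded derivatives converge weak*. Since $p_x'\le1$, we have $M_j\ge0$, with strict inequality exactly when $\bar F(s_j)>0$.

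**Remark 2.1.** The term $[p_x-t_j]_+$ in (4) is the multiplier that appears in the open-loop conditions of [7]. The term $x_j(1-p_x')$ is the gain from the rivals' output reduction, and it causes the nonconvexity.

If $H_i(y)=c_iy$ for all $i$, then $p=p_x$ is piecewise linear. For any $P$ with finite mean, the one-sided derivatives of $\mathbb E_P\pi_j$ are then

$$M_j^+=\mathbb E\big[\mathbf 1_{\{\xi>s_j\}}(p-c_j-x_jp'_-)\big],\qquad M_j^-=\mathbb E\big[\mathbf 1_{\{\xi\ge s_j\}}(p-c_j-x_jp'_+)\big].\tag{5}$$

Both integrands are at least $[p-t_j]_+$.

## 3 Existence of subgame-perfect equilibrium

In this section, we show that $\alpha_N$-unimodality is sufficient and necessary. We then consider Wasserstein balls.

### 3.1 Sufficient condition

The next lemma is the key to both existence and uniqueness.

**Lemma 3.1.** *Let $M_j$ be given by (4) for a $(1+\kappa)$-unimodal distribution with finite mean. Let $x,x+d\in\mathbb R_+^N$ with $\sum_id_i\ge0$.*

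(i) *Suppose that $(N-1)\kappa\le4$, $d_j>0$, and $d_i\le0$ for $i\ne j$. Then $M_j(x+d)\le M_j(x)$, and the inequality is strict if $M_j(x+d)>0$.*

(ii) *Suppose that $(N-2)\kappa\le2$, $d_j=0$, and $t_i(x_i+d_i)\le t_j(x_j)$ whenever $d_i>0$. Then $M_j(x+d)\le M_j(x)$.*

*Proof.* Assume $d\ne0$. Since $M_j$ is linear in $f$, it suffices to treat $f(\xi)=\xi^\kappa$ on $(0,b]$, with $f=0$ beyond $b$.

Move along $x+\tau d$, $0\le\tau\le1$, and let a dot denote $d/d\tau$. From now on, $x$, $S$, $t_i$, $t=t_j$, $s=s_j$ and $M=M_j$ refer to the moving point. Put $\bar p=S^{-1}(b)$. For $p\notin\{t_1,\dots,t_N\}$,

$$\dot S(p)=\sum_{i:\,t_i<p}d_i.$$

In both cases, every firm with $d_i>0$ has $t_i\le t$ along the whole path. Hence $\dot S$ is nonincreasing on $(t,\infty)$. It equals $\sum_id_i\ge0$ for large $p$, so it is nonnegative on $(t,\infty)$. If $x_j$ is identically zero, (4) now gives the claim. We may thus assume that $x_j>0$ for $\tau>0$.

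The function $M$ is continuous and nonnegative, and it vanishes when $s\ge b$. On the open set $\{\tau\in(0,1):s<b\}$, the functions $t,s,\bar p,M$ are locally Lipschitz. It suffices to prove $\dot M\le0$ almost everywhere on this set, strictly in case (i). Differentiating the second expression in (4) gives

$$\begin{aligned}\dot M={}&-(\dot t-d_j)\bar F(s)-x_jf(s)(\dot s-\dot t)-x_jf(b)\dot{\bar p}\\&-\int_t^{\bar p}\big[(f+x_jf')(S)\,\dot S+d_jf(S)\big]\,dp.\end{aligned}\tag{6}$$

Let $v:=\sum_{i:\,t_i<\bar p}d_i$, so that $\dot S\ge v\ge0$ on $(t,\bar p)$. We use three estimates, each obtained from right derivatives.

- We have $\dot t\ge d_j$, because $H_j'$ is nondecreasing.
- We have $\dot s-\dot t\ge v$. Indeed, $s-t=\sum_ix_i\wedge\sigma_i(t)$. A term with $t_i\le t$ has right derivative $d_i$, and a term with $t_i>t$ is locally nondecreasing.
- We have $-\dot{\bar p}\le v$. Indeed, at the fixed price $\bar p$, the right derivative of $S$ in $\tau$ is $\sum_{t_i\le\bar p}d_i\le v$, and $S$ has slope at least one in $p$.

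Since $f'\ge0$, (6) yields

$$\dot M\le vx_j\int_s^bf'(\xi)\,d\xi-\int_t^{\bar p}\big[v(f+x_jf')+d_jf\big](S(p))\,dp.$$

At most $m$ firms are below capacity at prices above $t$. Here $m=N-1$ in case (i). In case (ii) we can take $m=N-2$, because some $i\ne j$ has $d_i>0$ and therefore $t_i\le t$. Thus $S'\le m+1$ on $(t,\infty)$. Substituting $\xi=S(p)$ gives

$$\dot M\le-\frac1{m+1}\int_s^b\Big[d_j+v\Big(1-\frac{m\kappa x_j}{\xi}\Big)\Big]f(\xi)\,d\xi.$$

By (3), $x_j/\xi<1/2$ for $\xi>s$. In case (i), $m\kappa\le4$ and $v\le d_j$, so the bracket is positive. In case (ii), $m\kappa\le2$, so it is nonnegative. □

**Theorem 3.2.** *Suppose that each $\mathscr P_j$ is law-invariant with an $\alpha_N$-unimodal nominal distribution $P_{0j}$. Then an SPE exists.*

*Proof.* By Lemma 2.4, $V_j$ is an infimum of expectations under $\alpha_N$-unimodal distributions. Each of them is concave in $x_j$ by Lemma 3.1(i), since $\alpha_N-1=4/(N-1)$. Hence $V_j$ is concave in $x_j$, and we have seen that it is continuous.

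By (2) and dominated convergence, $V_j(x)\le\mathbb E_{P_{0j}}[\xi(x_j\wedge\xi)]=o(x_j)$, whereas $\theta_j$ grows at least linearly. Thus all capacities above some $\bar x$ are worse than zero capacity, whatever the rivals do. A game with compact convex strategy sets and continuous payoffs that are concave in the player's own strategy has an equilibrium [16, Theorem 1]. Applied on $[0,\bar x]^N$, this gives an SPE. □

**Remark 3.1.** The theorem also allows the demand slope and the production costs to depend on a finite-valued shock $\omega$ that is observed together with $\xi$. It suffices that the nominal law of $\xi$ given each $\omega$ be $\alpha_N$-unimodal. Indeed, Lemma 2.4 with $Y=\pi_j(x,\xi,\omega)$ restricts the infimum to densities that are nonincreasing in $\xi$ for each $\omega$. After a change of units, Lemma 3.1(i) applies conditionally on $\omega$.

### 3.2 Necessary condition

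We first locate a failure of unimodality without assuming that a density exists.

**Lemma 3.3.** *Suppose that $P_0$ is not $(1+\kappa)$-unimodal, and let $G(a)=\int_0^aF_0$. Then there are $0<a<b$ such that $F_0$ is differentiable at $a$ and*

$$\overline D^2G(b)>F_0'(a)+\frac\kappa a\big(F_0(b)-F_0(a)\big).$$

*Proof.* Suppose not. Since $F_0$ is differentiable almost everywhere, $\overline D^2G$ is bounded above by some $C$ on each interval $(a_0,\infty)$ with $a_0>0$. A continuous function whose $\overline D^2$ is everywhere nonnegative is convex [21, Chapter I, §10]. Applying this to $C\xi^2/2-G(\xi)$ shows that $F_0$ is locally Lipschitz on $(0,\infty)$.

Its density $f$ therefore satisfies $f(b)-f(a)\le(\kappa/a)\int_a^bf$ at all points $a<b$ where $F_0$ is differentiable. Subdividing $[a,b]$ gives $f(b)-f(a)\le\int_a^b\kappa f(\xi)\xi^{-1}d\xi$. Thus $(\xi^{-\kappa}f)'\le0$ in the sense of distributions, a contradiction. □

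**Theorem 3.4.** *Suppose that the nominal distribution $P_0$ is not $\alpha_N$-unimodal. Then there is an $N$-firm market without an SPE in which all costs are linear and all firms use the same CVaR set around $P_0$.*

*Proof.* We construct a market in which only one point can satisfy the first-order conditions, and in which firm 1 can profitably deviate from that point.

*Step 1: the ambiguity set.* Take $a,b$ from Lemma 3.3 with $\kappa=4/(N-1)$. Let $\gamma=1$ if $F_0(b)=1$, and otherwise take $\gamma$ slightly above $F_0(b)$. From now on, $\mathbb E$, $\bar F$ and $\Psi$ refer to the worst-case distribution of the CVaR set of level $\gamma$. The function $\gamma\Psi-G$ is affine on $[0,b+\varepsilon]$ for some $\varepsilon>0$. For $\gamma$ close enough to $F_0(b)$, we therefore have

$$\Gamma:=\overline D^2\Psi(b)+\bar F'(a)-\frac\kappa a\bar F(a)-\frac4a\bar F(b)>0.\tag{7}$$

*Step 2: the costs.* Let $H_1=0$ and $H_i(y)=cy$ for $i\ge2$, where $a/2<c<a\wedge(b/2)$. If firm 1 has capacity $u$ and every rival has capacity $z$, then for $\xi\ge s_1$,

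$$p(\xi)=\xi-u-\tfrac{N-1}N\big([\xi-u-c]_+-[\xi-u-c-Nz]_+\big).\tag{8}$$

For $u<c$, the rivals produce only when firm 1 is at capacity. Comparing with monopoly, firm 1 has expected profit

$$W(u)=\int_0^u\Psi(2r)\,dr-\tfrac{N-1}N\,u\big(\Psi(u+c)-\Psi(u+c+Nz)\big).$$

Take $z=z_0:=(b-a)/N$ and $u_0:=a-c\in(0,c)$. Then

$$\begin{aligned}\overline D^2W(u_0)={}&-\bar F(2u_0)-\bar F(2u_0-)\\&+\tfrac{N-1}N\Big(u_0\big(\overline D^2\Psi(b)+\bar F'(a)\big)+2\bar F(a)-\bar F(b)-\bar F(b-)\Big).\end{aligned}$$

If $\overline D^2\Psi(b)=\infty$, this is infinite. Otherwise $b$ is not an atom, and the expression tends to $(N-1)a\Gamma/(2N)>0$ as $c\downarrow a/2$. We can thus fix $c$ and $h>0$ such that $u_0\pm h\in(0,c)$ and

$$\Delta_h^2W(u_0)>0.\tag{9}$$

By (7), $\overline D^2\Psi(b)>0$, so $\Psi>0$ on $[0,b)$. Decrease $b$, and with it $z_0$, slightly. Then (9) and $b>2c$ still hold, and $k:=\Psi(b)>0$.

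Let $\hat x=(u_0,z_0,\dots,z_0)$ and $k_1:=M_1^-(\hat x)$. Set $\theta_1(u)=k_1u$ and $\theta_i(u)=ku$ for $i\ge2$. At $\hat x$ we have

$$k_1\ge\mathbb E[p-u_0]_+>\mathbb E[p-c-z_0]_+=k.$$

By (9), one of $u_0\pm h$ is a profitable deviation, so $\hat x$ is not an SPE.

*Step 3: every SPE equals $\hat x$.* Let $x$ be an SPE. Then $M_j^+$ is at most the unit investment cost of firm $j$, and $M_j^-$ is at least this cost if $x_j>0$.

Suppose that $x_l<x_i$ for some $l,i\ge2$. The function $S_x$ is concave on $[c,\infty)$, so $p'_-\le p'_+$ for $\xi\ge s_i$. This event has positive probability because $M_i^-\ge k$. Then (5) gives $M_l^+>M_i^-\ge k$, which is impossible. Hence the rivals have a common capacity $z$.

If $x_1\ge c+z$, all firms are at capacity when $\xi\ge s_1$. Then

$$k_1\le M_1^-=\mathbb E[p-x_1]_+\le\mathbb E[p-c-z]_+\le M_2^+\le k,$$

which is also impossible. Therefore $x_1<c+z$, $s_2=x_1+c+Nz$, and $M_2^\pm=\Psi(s_2)$. If $z=0$, then $s_2<2c<b$ and $M_2^+>k$. Thus $z>0$ and $s_2=b$.

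It follows that $x$ and $\hat x$ both lie on the segment

$$x(u)=(u,z(u),\dots,z(u)),\qquad z(u)=\frac{b-c-u}N>0,\qquad0\le u<c+z(u).$$

Let $u<u'$ on this segment. The level $s_1=2u+(N-1)[u-c]_+$ increases strictly with $u$. By (8), the price decreases strictly with $u$. Its slope is $1/N$ on $(u+c,b)$ and one outside $[u+c,b]$. Consequently, for $\xi\ge s_1(u')$, the right slope at $x(u')$ is at least both one-sided slopes at $x(u)$. Since $P(\xi>b)>0$, (5) gives

$$M_1^-(x(u'))<\min\{M_1^-(x(u)),M_1^+(x(u))\}.$$

Thus $x_1<u_0$ implies $M_1^+(x)>k_1$, and $x_1>u_0$ implies $M_1^-(x)<k_1$. Hence $x=\hat x$, and no SPE exists. □

For KL balls, the exponent cannot be increased even if the radius is fixed in advance.

**Corollary 3.5.** *Let $\rho>0$ and $\alpha>\alpha_N$. There are an $\alpha$-unimodal nominal distribution and linear costs for which no SPE exists when all $N$ firms use the KL ball of radius $\rho$.*

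*Proof.* Let $\nu_b$ have density $\alpha\xi^{\alpha-1}/b^\alpha$ on $(0,b)$. The distribution $\nu_1$ is not $\alpha_N$-unimodal, and the worst case in any CVaR set around it is some $\nu_b$. By Theorem 3.4, there are $b$ and linear costs such that the game with gross profits $W_j=\mathbb E_{\nu_b}\pi_j$ has no equilibrium.

Let $V_j^B$ be the worst-case profit over the KL ball around the $\alpha$-unimodal distribution $e^{-\rho}\nu_b+(1-e^{-\rho})\nu_B$. This ball contains $\nu_b$. Together with the Gibbs variational inequality, this gives, for every $\lambda>0$,

$$W_j\ge V_j^B\ge-\lambda\log\big(\mathbb E_{\nu_b}e^{-\pi_j/\lambda}+(e^\rho-1)\mathbb E_{\nu_B}e^{-\pi_j/\lambda}\big).$$

On bounded sets with $x_j\ge\delta>0$, the last expectation tends to zero uniformly as $B\to\infty$. The remaining expression tends uniformly to $W_j$ as $\lambda\to\infty$. For $x_j<\delta$, we have $0\le V_j^B\le W_j\le b\delta$. Hence $V_j^B\to W_j$ uniformly on bounded sets.

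Every SPE satisfies $\theta_j(x_j)\le W_j(x)\le b^2$. If SPEs existed for arbitrarily large $B$, they would have a limit point, which would be an equilibrium of the limit game. This is a contradiction. □

### 3.3 Wasserstein ambiguity sets

The 1-Wasserstein ball of radius $\rho$ consists of the laws of all $\zeta\ge0$ that can be coupled with $\xi\sim P_0$ so that $\mathbb E|\xi-\zeta|\le\rho$; see [12]. Its worst case can pile up mass at the demand level where a rival runs out of capacity. No shape restriction on $P_0$ prevents this.

**Theorem 3.6.** *Let $P_0$ be any nominal distribution, $0<\rho<\mathbb E_{P_0}\xi$, and $N\ge2$. There is an $N$-firm market with zero production costs and no SPE in which all firms use the 1-Wasserstein ball of radius $\rho$ around $P_0$.*

*Proof.* Let $\mathbb E$, $\bar F$ and $\Psi$ refer to $P_0$. Define $b>0$ by $\Psi(b)=\rho$, and let $\mu:=\mathbb E[\xi\wedge b]=\mathbb E\xi-\rho$. The law of $\xi\wedge b$ is in the ball, so $V_j\le\mu x_j$. A firm with $\theta_j(u)=2\mu u$ never invests, and it thus suffices to treat $N=2$.

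Choose $\delta\in(0,b)$ with $P_0(\xi\le\delta)<\frac23\bar F(b)$, and set

$$\theta_1(u)=\frac\mu4u+\frac{3\mu}\delta u^2,\qquad\theta_2(u)=ku,\quad k>0.$$

At an SPE, $\theta_1(x_1)\le\mu x_1$, and hence $3x_1\le\delta$. Let $\bar s:=x_1+x_2+\max(x_1,x_2)$. The profit $\pi_j=p\,(p\wedge x_j)$ is $x_j$-Lipschitz in $\xi$ and has slope $x_j$ above $\bar s$. Therefore

$$V_j\ge L_j:=\mathbb E\pi_j-\rho x_j,\qquad\text{with equality if }\bar s\le b.\tag{10}$$

*Step 1: every SPE has $\rho<\Psi(\bar s)\le\rho+k$.* Suppose that $\bar s\ge b$. Then $x_2>x_1$. For $0<h<x_2-x_1$, let $v=\pi_2((x_1,x_2-h),\cdot)$. We claim that the infimum of $\mathbb Ev(\zeta)$ over the ball may be restricted to $\zeta\le\bar s$.

Replacing $\zeta$ by $\zeta\wedge\xi$, we may assume that $\zeta\le\xi$ and $\mathbb E\zeta\ge\mu$. Let

$$\zeta'=(1-\omega)(\zeta\wedge\bar s)+\omega(\xi\wedge\bar s),$$

where $\omega\in[0,1]$ is the least number for which $\mathbb E\zeta'\ge\mu$. It exists because $\bar s\ge b$. The law of $\zeta'$ is in the ball, and $\mathbb E[\zeta'-\zeta\wedge\bar s]\le\mathbb E[\zeta-\bar s]_+$. Since $v$ has its maximal slope above $\bar s$, we get $\mathbb Ev(\zeta')\le\mathbb Ev(\zeta)$. This proves the claim.

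For $\zeta\le\bar s$,

$$\pi_2(x,\zeta)-v(\zeta)=\int_{x_2-h}^{x_2}[\zeta-x_1-2u]_+\,du\le h^2.$$

Thus firm 2 gains by reducing its capacity by a small $h<k$. Hence $\bar s<b$. Now (5), (10) and the optimality of $x_2$ give $k\ge\mathbb E[p-x_2]_+-\rho\ge\Psi(\bar s)-\rho$.

*Step 2: no SPE exists for small $k$.* Otherwise, let $x$ be a limit point of SPEs as $k\downarrow0$. Then $3x_1\le\delta$, $x_1<x_2$ and $x_1+2x_2=b$. Moreover, $x_1$ is a best response, because $V_1$ is continuous by (2).

If $x_1=0$, then $p=\xi-(\xi\wedge b)/2$. The right derivative of $L_1$ is then $\mathbb Ep-\rho=\mu/2>\theta_1'(0)$, which is impossible. Hence $x_1>0$.

For $u<x_2$, the slope of $\pi_1((u,x_2),\cdot)$ is $2\xi/9$ below $3u$, then $u/2$ up to $u+2x_2$, and $u$ thereafter. Subtracting $\frac u3[\xi-u-2x_2]_+$ leaves a $\frac{2u}3$-Lipschitz minorant. Therefore

$$V_1(u,x_2)\ge L_1(u,x_2)+\frac u3\big(\rho-\Psi(u+2x_2)\big).\tag{11}$$

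Both (10) and (11) are equalities at $u=x_1$. Using (11) to the right of $x_1$ and (10) to the left, optimality gives

$$M_1^+-\rho+\frac{x_1}3\bar F(b)\le\theta_1'(x_1)\le M_1^--\rho.$$

However, (5) shows that $M_1^--M_1^+\le\frac{x_1}2P_0(\xi=3x_1)<\frac{x_1}3\bar F(b)$. This is a contradiction. □

## 4 Uniqueness of subgame-perfect equilibrium

In this section and the next, the ambiguity sets are spectral, and $M_j$ is computed under the worst-case distribution of firm $j$. If the nominal distributions are $\alpha_N$-unimodal, concavity shows that $x$ is an SPE if and only if

$$M_j(x)\in\partial\theta_j(x_j),\qquad j=1,\dots,N,\tag{12}$$

where $\partial\theta_j(0):=(-\infty,\theta'_{j+}(0)]$. Note that $\alpha_N^*\le\alpha_N$, with equality exactly when $N\le3$.

**Theorem 4.1.** *Suppose that each $\mathscr P_j$ is spectral with an $\alpha_N^*$-unimodal nominal distribution $P_{0j}$. Then there is exactly one SPE.*

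*Proof.* Existence follows from Theorem 3.2. Both parts of Lemma 3.1 apply with $\kappa=\alpha_N^*-1$.

Suppose that $x\ne\tilde x$ are SPEs, labeled so that $d=\tilde x-x$ has a nonnegative sum. Then $J=\{i:d_i>0\}$ is nonempty. Choose $j\in J$ with the largest $t_j(\tilde x_j)$, and let $\omega=d_j/\sum_{i\in J}d_i$. Define $d'$ by

$$d_j'=d_j,\qquad d_i'=0\quad(i\in J\setminus\{j\}),\qquad d_i'=\omega d_i\quad(i\notin J).$$

The coordinates of $d'$ and $d-d'$ sum to $\omega\sum_id_i$ and $(1-\omega)\sum_id_i$, which are nonnegative. By (12), $M_j(\tilde x)\ge\theta_{j-}'(\tilde x_j)>0$. Apply Lemma 3.1(ii) to the step from $x+d'$ to $\tilde x$, and Lemma 3.1(i) to the step from $x$ to $x+d'$. We obtain

$$\theta_{j-}'(\tilde x_j)\le M_j(\tilde x)\le M_j(x+d')<M_j(x)\le\theta_{j+}'(x_j).$$

Since $x_j<\tilde x_j$, this contradicts the convexity of $\theta_j$. □

Together with Theorem 3.4, the next result shows that this condition is exact.

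**Theorem 4.2.** *Let $N\ge4$, and suppose that $P_0$ is $\alpha_N$-unimodal but not $\alpha_N^*$-unimodal. Then there is an $N$-firm market with at least two SPEs in which all firms use the same CVaR set around $P_0$.*

*Proof.* Let $m=N-2$, and let $f$ be the right-continuous density of $P_0$. By $\alpha_N$-unimodality, $f$ is locally of bounded variation, and the singular part of its derivative is nonpositive. Since $\xi^{-2/m}f$ is not nonincreasing, there is a point $b$ of differentiability with $mbf'(b)>2f(b)>0$.

Take the CVaR set of level $F_0(b)$. After rescaling $f$, the worst-case density is $f\mathbf 1_{(0,b)}$. Choose $x_1\in(0,b/3)$ and $\eta\in(0,1)$ so small that $\bar x:=(b-x_1)/2$ satisfies

$$(1+\eta)m\bar xf'(b)>(1+2\eta)f(b).\tag{13}$$

Fix $\delta\in(0,\eta)$. For small $\varepsilon>0$ and a price $p_2$ determined below, put $p_1=p_2-2\varepsilon^2$ and $c=p_2+\varepsilon^2$. The firms are as follows.

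- Firm 1 has $H_1(y)=(p_1-x_1)y$ and capacity $x_1$, so its threshold is $p_1$.
- Firm 2 has $\sigma_2(0)=0$, with slope $\delta$ on $(p_1-\varepsilon^2,p_1+\varepsilon^2)$ and slope one elsewhere on $(0,\infty)$. This defines $H_2'(y)=\sigma_2^{-1}(y)-y$. Its capacity is $x_2=\sigma_2(p_2)$.
- Each of the other $m$ firms has marginal cost $c$ and capacity $z=(\varepsilon-\varepsilon^2)/(m+1)$.

Choose $p_2$ so that $e_1:=c+x_1+x_2=b-\varepsilon$. As $\varepsilon\to0$, the numbers $p_1,p_2,x_2$ tend to $\bar x>x_1$, so Assumption 2.1(a) holds. The last $m$ firms start producing at demand $e_1$ and reach capacity at $e_2:=e_1+(m+1)z=b-\varepsilon^2$. Also, $s_2=b-\varepsilon-\varepsilon^2$.

We compute right derivatives in the direction $d=(1,\eta,0,\dots,0)$, with the costs fixed. By (4),

$$M_2=\Psi(s_2)-\frac m{m+1}\Big(\Psi(e_1)-\Psi(e_2)-x_2\big(\bar F(e_1)-\bar F(e_2)\big)\Big).$$

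Since $\dot s_2=1+2\eta$ and $\dot e_1=\dot e_2=1+\eta$, differentiability of $f$ at $b$ gives

$$\dot M_2=\frac\varepsilon{m+1}\big((1+\eta)m\bar xf'(b)-(1+2\eta)f(b)\big)+o(\varepsilon).$$

By (13), this is positive for small $\varepsilon$.

For firm 1, write $[p_x(\xi)-t_1]_+=\sum_lr_l[\xi-a_l]_+$. The five kinks $a_l$ are $s_1$, $S_x(p_1+\varepsilon^2)$, $s_2$, $e_1$ and $e_2$. They lie in $(b-2\varepsilon,b)$ and move to the right. Their speeds and the coefficients $r_l$ do not depend on $\varepsilon$. By (4),

$$M_1=\sum_lr_l\big(\Psi(a_l)-x_1\bar F(a_l)\big)+x_1\bar F(s_1).$$

For large $\xi$ we have $p_x(\xi)=\xi-\sum_ix_i$, so $\sum_lr_la_l=t_1+\sum_ix_i$. Hence $\sum_lr_l\dot a_l=2+\eta$, whereas $\dot s_1=2+\delta$. Therefore

$$\dot M_1=x_1f(b)(\eta-\delta)+o(1)>0.$$

Fix a small $\varepsilon$, and let $\tilde x=x+hd$ with $h>0$ small. All marginal profits are positive at both points, and $M_j(x)<M_j(\tilde x)$ for $j=1,2$. For every $j$, let $\theta_j$ have slope $\min\{M_j(x),M_j(\tilde x)\}$ on $[0,x_j]$ and slope $\max\{M_j(x),M_j(\tilde x)\}$ thereafter. Then both $x$ and $\tilde x$ satisfy (12). □

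**Example 4.3.** A gamma or Weibull distribution with shape $k$ is $\alpha$-unimodal exactly when $k\le\alpha$. Shape 2 therefore guarantees existence exactly for $N\le5$, and uniqueness under spectral sets exactly for $N\le4$. Since both thresholds tend to one, either guarantee holds for every $N$ if and only if the nominal density is nonincreasing.

## 5 Solution method using bisection

Following a classical idea for one-stage Cournot games [14, 17], we treat total capacity as a parameter $Q\ge0$. Define

$$S_{x,Q}(p):=p+Q-\sum_i[x_i-\sigma_i(p)]_+,$$

which equals $S_x(p)$ when $Q=\sum_ix_i$. Let $f_j$ be the worst-case density of firm $j$, extended by zero to negative arguments. Replacing $S_x$ by $S_{x,Q}$ in (4) gives the continuous function

$$m_j(x,Q):=\int_{t_j}^\infty\big[(p-H_j'(x_j))S_{x,Q}'(p)-x_j\big]f_j(S_{x,Q}(p))\,dp,$$

whose integrand is nonnegative. Consider the conditions

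$$m_j(x,Q)\in\partial\theta_j(x_j),\qquad j=1,\dots,N.\tag{14}$$

Let $\Psi_j$ correspond to $f_j$. Choose $\bar x>0$ with $\Psi_j(\bar x)<\theta_j(\bar x)/\bar x$ for all $j$, and put $\bar Q=N\max_jt_j(\bar x)$.

**Algorithm 1** (Bisection on total capacity)

1. Set $[Q_-,Q_+]=[0,\bar Q]$.
2. Set $Q=(Q_-+Q_+)/2$, $x=0$ and $I=\{1,\dots,N\}$.
3. For each $j\in I$, solve the $j$th condition in (14) for a scalar $\hat x_j$, with $x_{-j}$ fixed.
4. Choose $j\in I$ with the largest $t_j(\hat x_j)$. Set $x_j=\hat x_j$ and remove $j$ from $I$. If $I\ne\emptyset$, go to line 3.
5. Record $x$. If $\sum_ix_i\ge Q$, set $Q_-=Q$; otherwise set $Q_+=Q$. Go to line 2.

**Theorem 5.1.** *Suppose that each $\mathscr P_j$ is spectral with an $\alpha_N$-unimodal nominal distribution. Each bisection step of Algorithm 1 requires solving $N(N+1)/2$ monotone scalar problems. If these are solved exactly, the recorded points converge to an SPE.*

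*Proof.* The term $[x_i-\sigma_i(p)]_+$ vanishes for $p\ge t_i$. Hence $m_j$ is unaffected by any rival whose threshold is at most $t_j$. For the same reason, increasing $x_j$ shrinks the domain of integration and lowers the integrand. Thus $m_j$ is nonincreasing in $x_j$, strictly so while it is positive, and tends to zero. Each scalar problem therefore has a unique solution.

The thresholds selected in line 4 are nonincreasing. Indeed, a solution with a threshold above the one just selected would also have solved the same firm's problem in the preceding round, contrary to the selection rule. Later selections thus leave the earlier conditions intact, and the recorded point solves (14).

This solution is unique. If $x\ne\tilde x$ both solve (14), choose an index where they differ that maximizes $t_j(\max(x_j,\tilde x_j))$, say with $\tilde x_j>x_j$. Then $m_j(\tilde x,Q)=m_j((\tilde x_j,x_{-j}),Q)$. Both $x_j$ and $\tilde x_j$ would solve the same scalar problem, which is impossible. Denote the solution by $x(Q)$.

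If $x(Q)\ne0$, let $j$ have the highest threshold among firms with positive capacity. Then $m_j=\Psi_j(t_j+Q)\le\Psi_j(x_j)$, so (14) forces $x_j<\bar x$. Every capacity is at most $t_j$, and hence $\sum_ix_i(Q)\le\bar Q$.

The map $x(\cdot)$ is bounded and has a closed graph, so it is continuous. The function $\sum_ix_i(Q)-Q$ is nonnegative at $0$ and nonpositive at $\bar Q$. Bisection therefore converges to a zero $Q^*$, and the recorded points converge to $x(Q^*)$. At $Q^*$, condition (14) becomes (12). □

## 6 Conclusion

For Cournot–Nash competition with linear demand and observable capacities, we identified the nominal distributions that guarantee a pure subgame-perfect equilibrium under law-invariant ambiguity, and those that guarantee a unique one under spectral ambiguity. The type of ambiguity set matters. Around a nonincreasing density, divergence balls preserve existence for any number of firms, while 1-Wasserstein balls can destroy it in a duopoly. These characterizations concern guarantees over all costs; a particular market may still have an equilibrium when they fail.

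Two questions remain. 1) Does uniqueness hold for KL balls, whose worst-case distribution varies with the capacities? 2) What are the exact thresholds for nonlinear demand? Appendix A gives only a sufficient condition for existence.

## References

[1] A. Caplin and B. Nalebuff, Aggregation and imperfect competition: On the existence of equilibrium, *Econometrica*, **59** (1991), 25–59.

[2] X. Chen, H. Sun and H. Xu, Discrete approximation of two-stage stochastic and distributionally robust linear complementarity problems, *Math. Program.*, **177** (2019), 255–289.

[3] A. Ehrenmann and Y. Smeers, Generation capacity expansion in a risky environment: A stochastic equilibrium analysis, *Oper. Res.*, **59** (2011), 1332–1346.

[4] H. Föllmer and A. Schied, *Stochastic Finance: An Introduction in Discrete Time*, 4th ed., De Gruyter, Berlin, 2016.

[5] J. J. Gabszewicz and S. Poddar, Demand fluctuations and capacity utilization under duopoly, *Econ. Theory*, **10** (1997), 131–146.

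[6] V. Grimm and G. Zoettl, Strategic capacity choice under uncertainty: The impact of market structure on investment and welfare, IWQW Discussion Paper 01/2008, University of Erlangen–Nuremberg, 2008.

[7] A. Hori and N. Yamashita, Two-stage distributionally robust noncooperative games: Existence of Nash equilibria and its application to Cournot–Nash competition, preprint, 2022.

[8] J. Jiang, Y. Shi, X. Wang and X. Chen, Regularized two-stage stochastic variational inequalities for Cournot–Nash equilibrium under uncertainty, *J. Comput. Math.*, **37** (2019), 813–842.

[9] B. Li, J. Sun, H. Xu and M. Zhang, A class of two-stage distributionally robust games, *J. Ind. Manag. Optim.*, **15** (2019), 387–400.

[10] Y. Liu, H. Xu, S. J. S. Yang and J. Zhang, Distributionally robust equilibrium for continuous games: Nash and Stackelberg models, *Eur. J. Oper. Res.*, **265** (2018), 631–643.

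[11] G. de Maere d'Aertrycke, A. Ehrenmann, D. Ralph and Y. Smeers, Risk trading in capacity equilibrium models, EPRG Working Paper 1720, University of Cambridge, 2017.

[12] P. Mohajerin Esfahani and D. Kuhn, Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations, *Math. Program.*, **171** (2018), 115–166.

[13] F. H. Murphy and Y. Smeers, Generation capacity expansion in imperfectly competitive restructured electricity markets, *Oper. Res.*, **53** (2005), 646–661.

[14] W. Novshek, On the existence of Cournot equilibrium, *Rev. Econ. Stud.*, **52** (1985), 85–98.

[15] R. A. Olshen and L. J. Savage, A generalized unimodality, *J. Appl. Probab.*, **7** (1970), 21–34.

[16] J. B. Rosen, Existence and uniqueness of equilibrium points for concave N-person games, *Econometrica*, **33** (1965), 520–534.

[17] F. Szidarovszky and S. Yakowitz, A new proof of the existence and uniqueness of the Cournot equilibrium, *Int. Econ. Rev.*, **18** (1977), 787–789.

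[18] B. P. G. Van Parys, P. J. Goulart and D. Kuhn, Generalized Gauss inequalities via semidefinite programming, *Math. Program.*, **156** (2016), 271–302.

[19] S. Wogrin, B. F. Hobbs, D. Ralph, E. Centeno and J. Barquín, Open versus closed loop capacity equilibria in electricity markets under perfect and oligopolistic competition, *Math. Program.*, **140** (2013), 295–322.

[20] D. Zhang, H. Xu and Y. Wu, A two stage stochastic equilibrium model for electricity markets with two way contracts, *Math. Methods Oper. Res.*, **71** (2010), 1–45.

[21] A. Zygmund, *Trigonometric Series*, Vol. I, 2nd ed., Cambridge University Press, Cambridge, 1959.

## A Existence under concave demand

Suppose that the quantity demanded at price $p$ is $\xi-D(p)$. Here $D:\mathbb R\to\mathbb R$ is a twice continuously differentiable convex bijection with $D(0)=0$ and $D'>0$.

**Theorem A.1.** *Suppose that each $\mathscr P_j$ is law-invariant with an $\alpha$-unimodal nominal distribution, where $\alpha=\min\{2,(N+1)/(N-1)\}$. Then an SPE exists.*

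*Proof.* For $p\ge H_j'(0)$, let $\sigma_j(p)$ be the solution $y$ of $y/D'(p)+H_j'(y)=p$, and let $t_j$ be its inverse. Put $\sigma_j=0$ for smaller $p$. These functions are locally Lipschitz, and $0\le\sigma_j'\le D'+\sigma_jD''/D'$ almost everywhere.

The second-stage equilibrium is given by (1) with $S(p)=D(p)+\sum_ix_i\wedge\sigma_i(p)$. Profits remain nondecreasing in $\xi$, and (2) holds up to constant factors. As in Theorem 3.2, it suffices to prove concavity in $x_j$ for $f(\xi)=\xi^\kappa$ on $(0,b]$, where $\kappa=\alpha-1$.

We use the notation of Lemma 3.1 and vary only $x_j$, at unit speed. When $s<b$, the marginal profit is

$$M=\big(t-H_j'(x_j)\big)\bar F(s)+\int_t^{\bar p}\big[\bar F(S)-x_jf(S)\big]\,dp.$$

We have $t-H_j'(x_j)=x_j/D'(t)$, $\dot s\ge1+D'(t)\dot t$ and $-\dot{\bar p}\le1/D'(\bar p)$. Differentiating therefore gives

$$\dot M\le\frac{x_jf(b)}{D'(\bar p)}-\frac{x_jf(s)}{D'(t)}-\int_t^{\bar p}(2f+x_jf')(S)\,dp.$$

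Write the first two terms as the integral over $(t,\bar p)$ of the derivative of $x_jf(S)/D'$. The rivals' total output is at most $S$, so $S'\le ND'+SD''/D'$ for $p>t$. It follows that

$$\dot M\le\int_t^{\bar p}f(S)\Big[\frac{(N-1)\kappa x_j}S-2+(\kappa-1)\frac{x_jD''}{(D')^2}\Big]\,dp.$$

The bracket is nonpositive because $x_j\le S$, $(N-1)\kappa\le2$ and $\kappa\le1$. □
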